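\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the Regret Bound for Adapting Robust Offline
Algorithms to Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic combinatorial bandits in which only the reward of the
played set is observed. Nie, Nadew, Zhu, Aggarwal and Quinn showed that
explore-then-commit turns any $(\alpha,\delta)$-robust offline algorithm with
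$N$ queries, deterministic or randomized, into a learner with expected
$\alpha$-regret $\mathcal{O}(\delta^{2/3}N^{1/3}T^{2/3}\log(T)^{1/3})$. We give
a short, complete proof of this theorem, for the same procedure and the same
parameters. We condition on the event that the estimates of \emph{all} actions,
queried or not, are accurate. This event can be extremely unlikely, but only
$N$ factors of its probability enter the bound. The proof has no failure case,
no concentration bound for adaptively chosen actions, and no auxiliary oracle
or coupling. Its only outside ingredient is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB) problem, a learner repeatedly
chooses a set of items, such as products to display or users to seed in a
network. With bandit feedback it sees one noisy number for the whole set. There
are too many sets to try each one, so it is natural to let an offline
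approximation algorithm decide which sets to try.

\citet{nie2023} made this a general reduction, called C-ETC. It answers each
query of the offline algorithm with an empirical mean and then commits to the
algorithm's output. Their main theorem bounds the regret whenever the offline
algorithm is \emph{robust}, meaning that its guarantee degrades linearly with
the largest error of its oracle.

A proof has to bridge a mismatch. Robustness concerns an oracle that is
accurate on every action and is fixed before the algorithm tosses its coins.
Sampling gives accuracy, with high probability, only on the few queried
actions, and these depend on the coins. Conditioning on their accuracy
therefore changes the distribution of the coins. The known remedy is to build a
second, accurate oracle and to couple the runs on the two oracles
\citep{aggarwal2026}.

We instead condition on accuracy everywhere. This event is independent of the
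coins, so robustness applies to it directly. Its tiny probability does no harm,
because a run is unaffected by conditioning on estimates that it never reads.

This paper makes two contributions.

\noindent{\bf 1.} We prove the main theorem of \citet{nie2023}, randomized
algorithms included, using one oracle and one run. The theorem and the
algorithm are theirs, and only the proof is new.

\noindent{\bf 2.} We observe that the argument needs a bound only on the
\emph{expected} number of queries, and only for accurate oracles.

Section~\ref{sec:related} compares the available proofs.
Sections~\ref{sec:problem} and~\ref{sec:robust} fix the model.
Section~\ref{sec:alg} contains the theorem and its entire proof,
Section~\ref{sec:app} gives an application, and Section~\ref{sec:concl}
concludes. The appendices contain examples that the proof does not use.

\section{Related Work}\label{sec:related}

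\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|c}
\hline
Proof & Robustness is applied & Runs of $\cA$ & Randomized $\cA$\\ \hline
\citet{nie2023} & given accuracy on queried actions & one
  & see Appendix~\ref{apx:clean}\\
\citet{aggarwal2026} & to a second, clipped oracle & two, coupled & covered\\
This paper & given accuracy on all actions & one & covered\\ \hline
\end{tabular}
\caption{Three ways to transfer the guarantee of an offline algorithm $\cA$ to
empirical means.}
\label{tab:proofs}
\end{table}

Table~\ref{tab:proofs} lists the arguments closest to ours.

\paragraph{Clean events}
\citet{nie2023} follow the textbook analysis of explore-then-commit
\citep[Chapter~1]{slivkins2019}. A union bound shows that all queried estimates
are accurate with high probability, and the regret is bounded separately on
this ``clean event'' and on its complement. \citet{fourati2024} use a similar
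event for several agents. This is sound for deterministic algorithms. For
randomized algorithms, robustness does not by itself give a guarantee
conditional on the clean event (Appendix~\ref{apx:clean}), so a further
argument is needed.

\paragraph{Coupling with a clipped oracle}
The closest later work is \citet[Remark~5.15 and Theorem~6.5]{aggarwal2026},
which already avoids conditioning on an event that depends on the run. It uses
a coupling with a clipped oracle. An argument of this kind constructs an
everywhere accurate oracle, runs the algorithm on both oracles with the same
coins, bounds the probability that an adaptively chosen query separates the two
runs, and charges for that failure. We replace these steps by the single
line~\eqref{eq:key}. From the earlier proofs we keep Hoeffding's inequality and
the count of exploration rounds.

\paragraph{Sources of the technique}
Drawing rewards in advance is standard
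(\citealp[Chapter~1]{slivkins2019}; \citealp[Section~4.6]{lattimore2020}).
Bounding the probability of each transcript from below by a multiple of its
probability in an ideal experiment is the idea of the H-coefficient technique
in cryptography \citep{patarin2008,chen2014}. Inequality~\eqref{eq:key} is an
elementary instance of that idea. A comparison of the same shape for decision
trees appears in \citet[Claim~4.2]{impagliazzo2020}. We have not seen it used
for the present reduction.

\section{Problem Statement}\label{sec:problem}

We use the model of \citet{nie2023}. There is a set $\Omega$ of $n$ base arms
and a family $D\subseteq 2^\Omega$ of feasible actions. In round $t=1,\dots,T$
the learner plays $A_t\in D$ and observes a reward $f_t(A_t)\in[0,1]$. Each
play of $A$ gives an independent draw from a fixed distribution with mean
$f(A)$. Let $\OPT$ maximize $f$ over $D$. For $\alpha\in(0,1]$, the expected
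$\alpha$-regret is
\[
\E[\mathcal{R}_T]=\alpha T f(\OPT)-\E\Big[\sum_{t=1}^T f_t(A_t)\Big].
\]
Logarithms are natural.

\section{Robust Offline Algorithms}\label{sec:robust}

An offline algorithm $\cA$ has its own random coins and a value oracle for a
function $\hat f:D\to\mathbb{R}$. It adaptively queries at most $N\ge1$
feasible actions and outputs a feasible action. Since the oracle is a function,
we take $\cA$ to store its answers and never repeat a query.
Appendix~\ref{apx:repeat} treats repeated queries that are answered afresh.

\begin{definition}[\citealp{nie2023}]\label{def:robust}
Let $\delta>0$. The algorithm $\cA$ is \emph{$(\alpha,\delta)$-robust} if, for
every $\epsilon>0$ and every fixed $\hat f$ with $|\hat f(A)-f(A)|<\epsilon$
for all $A\in D$, its output $S$ on the oracle $\hat f$ satisfies
\[
\E[f(S)]\ge\alpha f(\OPT)-\delta\epsilon .
\]
The expectation is over the coins of $\cA$.
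\end{definition}

Nothing is assumed about individual outcomes of the coins, or about oracles
that depend on them.

\section{C-ETC Algorithm: Regret Analysis}\label{sec:alg}

Algorithm~\ref{alg:cetc} is the procedure of \citet{nie2023}, with their sample
size $m$ written in terms of
\[
\Gamma=\delta^{2/3}N^{1/3}T^{2/3}\log(T)^{1/3}.
\]
We take $T\ge2$ throughout, since $T=1$ gives $m=0$ and leaves the procedure
undefined.

\begin{algorithm}[ht]
\caption{C-ETC \citep{nie2023}, stopped after $T$ rounds}\label{alg:cetc}
\begin{algorithmic}
\STATE Set $m=\lceil \Gamma/(2N)\rceil$ and start $\cA$.
\STATE \emph{Exploration:} when $\cA$ queries $A$, play $A$ for $m$ rounds and
answer with the average reward.
\STATE \emph{Exploitation:} when $\cA$ outputs $S$, play $S$ in every remaining
round.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem of \citealp{nie2023}]\label{thm:main}
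Let $\cA$ be a possibly randomized $(\alpha,\delta)$-robust algorithm that
makes at most $N$ queries. If $T\ge 2\sqrt2N/\delta$, then C-ETC satisfies
\[
\E[\mathcal{R}_T]\le 3\,\delta^{2/3}N^{1/3}T^{2/3}\log(T)^{1/3}.
\]
\end{theorem}

The original statement also assumes $T\ge N$, which we do not need. We use one
standard fact.

\begin{fact}[\citealp{hoeffding1963}]\label{fact:hoeffding}
The average $\bar X$ of $m$ independent $[0,1]$-valued random variables
satisfies $\Pb(|\bar X-\E\bar X|\ge\epsilon)\le2e^{-2m\epsilon^2}$ for every
$\epsilon>0$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumption on $T$ says that $\Gamma\ge2N\log(T)^{1/3}$. If $T=2$, then
$3\Gamma>T$ and the claim is trivial. So let $T\ge3$, which gives
$\Gamma\ge2N$. Put $\epsilon=\Gamma/(\delta T)$, so that
$2m\epsilon^2\ge\Gamma^3/(N\delta^2T^2)=\log T$.

For every $A\in D$, draw in advance the $m$ rewards that $A$ would give if
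explored, and let $\bar f(A)$ be their average. These averages are independent
of one another and of the coins. Exploration is the run of $\cA$ on the oracle
$\bar f$. Let $S$ be the output of this run and $K\subseteq D$ the family of
actions it queries. Both are defined even if the horizon ends first.

For a fixed $Q\subseteq D$, let $\cE_Q$ be the event that
$|\bar f(A)-f(A)|<\epsilon$ for all $A\in Q$. By Fact~\ref{fact:hoeffding} and
independence, $\Pb(\cE_Q)\ge(1-2/T)^{|Q|}>0$. Since $\bar f$ is independent of
the coins, Definition~\ref{def:robust} applies to each value of $\bar f$ for
which $\cE_D$ holds. Hence
\begin{equation}\label{eq:robust}
\E[f(S)\mid\cE_D]\ge\alpha f(\OPT)-\delta\epsilon .
\end{equation}

To remove the conditioning, write $f(S)=\sum_Q Y_Q$, where
$Y_Q=f(S)\mathbf{1}\{K=Q\}\ge0$. A run that queries exactly $Q$ is unchanged
when the oracle is altered outside $Q$. So $Y_Q$ is a function of the coins and
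of $(\bar f(A))_{A\in Q}$, and the event $\cE_{D\setminus Q}$ is independent of
the pair $(Y_Q,\mathbf{1}_{\cE_Q})$. As $\cE_D=\cE_Q\cap\cE_{D\setminus Q}$,
\begin{equation}\label{eq:key}
\E[Y_Q]\;\ge\;\Pb(\cE_Q)\,\E[Y_Q\mid\cE_Q]
\;=\;\Pb(\cE_Q)\,\E[Y_Q\mid\cE_D].
\end{equation}
Only families with $|Q|\le N$ contribute, and for these
$\Pb(\cE_Q)\ge(1-2/T)^N\ge1-2N/T$. Summing over them, and then using $f\le1$
and~\eqref{eq:robust}, gives
\[
\E[f(S)]\ge\Big(1-\frac{2N}{T}\Big)\E[f(S)\mid\cE_D]
\ge\alpha f(\OPT)-\delta\epsilon-\frac{2N}{T}.
\]

Rewards are nonnegative, and all but at most $Nm$ rounds are exploitation
rounds with fresh rewards of mean $f(S)\le1$. The expected total reward is
therefore at least $T\,\E[f(S)]-Nm$. Since $Nm\le\Gamma/2+N$,
\begin{equation}\label{eq:final}
\E[\mathcal{R}_T]\le T\delta\epsilon+(m+2)N\le\tfrac32\Gamma+3N\le3\Gamma,
\end{equation}
as claimed.
\end{proof}

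\begin{remark}[Expected number of queries]
The theorem remains true if $N$ only bounds the expected number of queries on
each fixed oracle within $\epsilon=\Gamma/(\delta T)$ of $f$. In that case
$\E[\,|K|\mid\cE_D]\le N$. Write $x_+=\max\{x,0\}$ and note that
$(T-m|Q|)_+\,\Pb(\cE_Q)\ge T-(m+2)|Q|$. By~\eqref{eq:key}, the expected total
reward is at least
\[
\sum_Q(T-m|Q|)_+\,\E[Y_Q]
\ge\E\big[(T-(m+2)|K|)f(S)\bigm|\cE_D\big]
\ge T\,\E[f(S)\mid\cE_D]-(m+2)N .
\]
With~\eqref{eq:robust}, this gives~\eqref{eq:final} again.
\end{remark}

\section{Application to Submodular Maximization}\label{sec:app}

Theorem~\ref{thm:main} can be used wherever the original theorem is. We record
the one application in \citet{nie2023} whose offline algorithm is randomized.
Let $D=2^\Omega$ and let $f$ be submodular, that is,
$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\Omega$. The
algorithm \textsc{RandomizedUSM} of \citet{buchbinder2012} makes at most $4n$
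queries and is $(\frac12,\frac52n)$-robust for such $f$
(\citealp[Corollary~2]{fourati2023}, as restated by \citealp{nie2023}). Here
$\delta^2N=25n^3$ and $2\sqrt2N/\delta<5$, so we recover their rate with an
explicit constant.

\begin{corollary}
For unconstrained submodular mean rewards and $T\ge5$, C-ETC with
\textsc{RandomizedUSM} has expected $\frac12$-regret at most
$9\,nT^{2/3}\log(T)^{1/3}$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

The analysis of C-ETC does not need an event of high probability. One can
condition on the exact hypothesis of the robustness guarantee, and then remove
the conditioning at a cost of one factor $1-2/T$ per query. This handles
adaptive queries and internal randomness in a single step.

\appendix

\section{Conditioning on the Queried Actions Only}\label{apx:clean}

Let $\cE$ be the usual clean event, that every queried estimate is within
$\epsilon$ of its mean. Robustness alone does not imply~\eqref{eq:robust} with
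$\cE$ in place of $\cE_D$.

Take two actions: $a$, with Bernoulli$(\frac12)$ rewards, and $b$, with reward
$0$. Let $\cA$ pick one of them uniformly, query it, and output it. Then
$\E[f(S)]=\frac14=\frac12f(\OPT)$ on every oracle, so $\cA$ is
$(\frac12,\delta)$-robust for every $\delta>0$. With $m=2$ and
$\epsilon\le\frac12$, the estimate of $a$ is accurate with probability
$\frac12$, and that of $b$ is always accurate. Hence $\Pb(S=a\mid\cE)=\frac13$
and
\[
\E[f(S)\mid\cE]=\tfrac16<\tfrac12f(\OPT)-\delta\epsilon
\qquad\text{whenever }\delta\epsilon<\tfrac1{12}.
\]
In contrast, $\E[f(S)\mid\cE_D]=\frac14$. The example uses untuned $m$ and
$\epsilon$. It concerns this one inference and does not contradict
Theorem~\ref{thm:main}.

\section{Repeated Queries}\label{apx:repeat}

Suppose that $\cA$ may repeat a query and that each repetition is answered with
fresh samples. The answers then do not come from a function on $D$, and
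robustness must be read as allowing this. It should hold for every fixed table
$\hat f(A,j)$ with $|\hat f(A,j)-f(A)|<\epsilon$, where $\hat f(A,j)$ is the
answer if the $j$th query is $A$. Under that reading our proof applies
unchanged, with the averages indexed by $D\times\{1,\dots,N\}$ in place of $D$.

Without either this reading or stored answers, no sublinear bound holds. Let
$a$ have uniform rewards on $[0,1]$ and let $b$ have reward $0$. Let $\cA$
query $a$ twice and $b$ once. It outputs $b$ if the two answers for $a$ differ,
and otherwise outputs an action with the larger answer. On oracles that are
functions it maximizes $\hat f$, so it is $(1,2)$-robust. With fresh samples it
outputs $b$ almost surely, and the expected regret is at least $T/2-m$.

\end{document}
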